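\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\Reg}{\mathcal{R}^{\it ed}_{\mathbf{f}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Inv}{Inv}

\title{\textbf{Complete Intersections \\ with Dense SDP-Exact Region}}
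\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} \noindent
Fix a real complete intersection of quadrics in $\RR^n$. We determine when the
Shor relaxation computes the distance to this variety from every point. This
happens if and only if the kernel of each singular positive semidefinite Hessian
of the Lagrangian contains, for some $k \geq 1$, a $k$-dimensional space of
variables that occur in at most $k$ of the equations, after a change of basis.
In particular, the constant terms play no role. For two or more quadrics that
are smooth at infinity, the condition forces mirror symmetry. For linearly
independent quadratic parts, it yields a sharp bound on the codimension, attained
only by products of orthogonal groups and two exceptional systems. The condition
can be tested in polynomial time for a fixed number of equations, and testing it
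is coNP-hard in general.
\end{abstract}

\section{Introduction}

The \emph{Euclidean distance} (ED) problem for a system of quadrics
$\ff=(f_1,\ldots,f_m)$ is
\begin{equation}\label{eq:ed}
\min_{x\in\RR^n}\ \|x-u\|^2 \quad\text{subject to}\quad
f_i(x)=x^TA_ix+2a_i^Tx+\alpha_i=0 \ \text{ for } i=1,\ldots,m .
\end{equation}
The real variety $V_\ff$ of feasible points is fixed, and the data point $u$
varies. For $\lambda\in\RR^m$ we write $f_\lambda=\sum_i\lambda_if_i$, and
similarly $A_\lambda$ and $a_\lambda$. The matrices $A_i$ are symmetric. Set
\[
H(\lambda)=I-A_\lambda,\qquad
S=\{\lambda\in\RR^m: H(\lambda)\succ0\},\qquad
\psi(x,\lambda)=H(\lambda)x-a_\lambda .
\]
Cifuentes, Harris and Sturmfels \cite{CHS} call $S$ the \emph{master
spectrahedron}. Their \emph{SDP-exact region} consists of the points $u$ for which
the Shor relaxation solves \eqref{eq:ed} with strict complementarity. By
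\cite[Theorem 4.1]{CHS}, it equals
\[
\Reg\,=\,\psi(V_\ff\times S).
\]
The best case is that this region is dense. One semidefinite program (SDP) then
solves \eqref{eq:ed} for almost all data, however far they are from the variety.
This is observed in \cite[Proposition 5.8 and Remark 6.3]{CHS} for one quadric
and, using \cite{BSV}, for varieties of minimal degree.

We characterize the complete intersections with this property. A point of $V_\ff$
is \emph{regular} if the gradients of $f_1,\ldots,f_m$ are linearly independent
there. We call $\ff$ a \emph{real complete intersection} if $V_\ff\neq\emptyset$
and the regular points are Zariski dense in $V_\ff$. For such $\ff$, density is
decided by counting variables and equations. At a general boundary point
$\lambda$ of $S$, the number of equations that involve the variables in
$\ker H(\lambda)$ must not exceed the number of these variables. The precise
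statement is Theorem~\ref{thm:main}.

\begin{example}[$m=n=2$]
Let $V_\ff$ consist of four points in the plane. In general, $\Reg$ is a union
of four regions bounded by conics, with gaps between them
\cite[Example 1.1]{CHS}. Now take the rectangle $\ff=(x_1^2-1,\,x_2^2-4)$. Then
$S$ is a quadrant. Along each of its two edges, the kernel of $H(\lambda)$ is a
coordinate axis, and that one variable occurs in one equation. The region $\Reg$
is the complement of the two axes. By Theorem~\ref{thm:bound}, rectangles are the
only configurations of four points for which the gaps close.
\end{example}

\begin{example}[Weighted Procrustes problem]\label{ex:procrustes}
Fix $r\le q$ and a positive definite $q\times q$ matrix $D$. Consider the
$\binom{r+1}{2}$ equations $XDX^T=I_r$ for an $r\times q$ matrix $X$. Let
$\omega$ be the largest eigenvalue of $D$, and let $k$ be its multiplicity. The
multipliers form a symmetric matrix $\Lambda$, the Hessian is
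$X\mapsto X-\Lambda XD$, and $S=\{\omega\Lambda\prec I_r\}$. At a general boundary
point, $I_r-\omega\Lambda$ has a one-dimensional kernel $\RR v$. The kernel of the
Hessian is $\{vw^T: Dw=\omega w\}$, of dimension $k$. If $v$ is the first unit
vector then these variables occur in the $r$ equations of the first row. Hence
the SDP-exact region is dense if and only if $k\geq r$. This includes the
classical Procrustes problem, where $D=I_q$.
\end{example}

Many sufficient conditions for exactness are known. They cover one quadric
\cite{More}, two Hermitian quadrics \cite{BE}, classes of diagonal problems
\cite{BT,BY}, and matrices with many repeated blocks \cite{Beck,WK1}. SDP-exact
regions are studied further in \cite{CRSW,LR}. The closest work is that of Wang
and K{\i}l{\i}n\c{c}-Karzan \cite{WK2}, where exactness for all $u$ appears as
\emph{convex hull exactness}. They show that it follows from the existence of a
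rounding direction at every spurious point of the relaxation. They prove the
converse when the polar of the cone of convex multipliers is facially exposed,
and they make the condition explicit when that cone is polyhedral
\cite[Theorems 1--3]{WK2}. Our bilinear form \eqref{eq:beta} is a version of
their linear system for rounding directions. The new step,
Proposition~\ref{prop:key}, eliminates the point from that system. It needs no
hypothesis on the faces of $S$.

Section~\ref{s:2} states the criterion and Section~\ref{s:3} proves it. One
consequence is that density for one complete intersection $\ff=0$ implies density
for $\ff=b$, for every $b$ in the interior of $\conv\ff(\RR^n)$. In
Section~\ref{s:4} we express the criterion through dual varieties, and we give a
normal form when $m\geq2$ and $\ff$ is smooth at infinity. Section~\ref{s:5}
bounds the codimension when the $A_i$ are linearly independent, and it classifies
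the extremal systems. Section~\ref{s:6} allows inequality constraints whose
active gradients are linearly independent. Section~\ref{s:7} contains an algorithm
and a hardness result.

\section{Walls of the Master Spectrahedron}\label{s:2}

The Shor relaxation of \eqref{eq:ed} has the optimal value
\begin{equation}\label{eq:shor}
\val(u)=\min\bigl\{\tr(X)-2u^Tx+\|u\|^2 \,:\,
X\succeq xx^T,\ \tr(A_iX)+2a_i^Tx+\alpha_i=0\ \text{ for all } i\bigr\}.
\end{equation}
Suppose that $0$ is an interior point of $\conv\ff(\RR^n)$. This holds if $V_\ff$
has a regular point. Then \eqref{eq:shor} stays feasible under small changes of
the $\alpha_i$, and its value is a nonnegative convex function of them. Hence
there is no duality gap, and the dual optimum is attained:
\begin{equation}\label{eq:dual}
\val(u)=\max_{\lambda\in\RR^m}h_u(\lambda),\qquad\text{where}\quad
h_u(\lambda)=\inf_{z\in\RR^n}\bigl(\|z-u\|^2-f_\lambda(z)\bigr).
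\end{equation}
The function $\val(u)-\|u\|^2$ is finite and concave, so $\val$ is continuous.
If $f_\lambda(x)=0$ and $u=\psi(x,\lambda)$, then $x$ is a critical point of the
Lagrangian in \eqref{eq:dual}. Therefore
\begin{equation}\label{eq:taylor}
\|z-u\|^2-\|x-u\|^2\,=\,(z-x)^TH(\lambda)(z-x)+f_\lambda(z)
\qquad\text{for all } z\in\RR^n .
\end{equation}

\begin{definition}
For a linear subspace $K\subset\RR^n$, set
\[
\Inv(K)=\{\mu\in\RR^m: A_\mu y=0 \text{ and } a_\mu^Ty=0\text{ for all }y\in K\},
\qquad e(K)=m-\dim\Inv(K).
\]
We say that $K$ is \emph{free} if $K\neq0$ and $e(K)\leq\dim K$.
\end{definition}

The quadric $f_\mu$ is invariant under translation by $K$ precisely when
$\mu\in\Inv(K)$. So $e(K)$ is the smallest number of equations in which the
variables of $K$ occur, when we allow invertible linear combinations of the $f_i$.
The number $e(K)$ is the rank of a matrix that depends continuously on $K$. Hence
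a limit of free subspaces in a Grassmannian is free.

Let $\Delta$ be the squarefree part of the polynomial $\det H(\lambda)$. A point
$\lambda\in\partial S$ is \emph{simple} if $\nabla\Delta(\lambda)\neq0$. We write
$Z$ for the set of simple points, and $K_\lambda=\ker H(\lambda)$. Exactly one
irreducible factor of $\det H$ vanishes at a simple point. The factors that arise
in this way define the \emph{walls} of $S$. These are the irreducible components
of the algebraic boundary $\partial_{\rm alg}S$. The \emph{multiplicity} of a wall
is the exponent of its factor in $\det H$. Here is our main result.

\begin{theorem}\label{thm:main}
For a real complete intersection $\ff$, the following are equivalent:
\begin{itemize}
\item[(a)] The SDP-exact region $\Reg$ is dense in $\RR^n$.
\item[(b)] We have $\val(u)=\dist(u,V_\ff)^2$ for all $u\in\RR^n$.
\item[(c)] The kernel $K_\lambda$ is free for every simple point $\lambda\in\partial S$.
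\item[(d)] The kernel $K_\lambda$ contains a free subspace for every $\lambda\in\partial S$.
\item[(e)] The set $\psi(\RR^n\times\partial S)$ is nowhere dense in $\RR^n$.
\end{itemize}
\end{theorem}

The set in (e) consists of the points $u$ for which $h_u$ is finite somewhere on
$\partial S$. For one quadric, it contains the data of the \emph{hard case} in
trust region methods \cite{More}. Table~\ref{tab:ex} shows that several classical
exactness results are instances of the count in (c). Its last row is
\cite[Example 6.1]{CHS}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Real complete intersection & $\dim K_\lambda$ & $e(K_\lambda)$ & Dense \\
\midrule
one quadric & $\geq1$ & $1$ & yes\\
coaxial quadrics $\sum_j\nu_{ij}x_j^2=b_i$ & $\geq1$ & $1$ & yes\\
two Hermitian forms plus linear terms & $\geq2$ & $\leq2$ & yes\\
$A_i=B_i\otimes I_q$ with $q\geq m$ & $\geq q$ & $\leq m$ & yes\\
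$XX^T=I_r$ for $r\times q$ matrices, $r\le q$ & $q$ & $r$ & yes\\
twisted cubic $(x_2-x_1^2,\ x_3-x_1x_2)$ & $1$ & $2$ & no\\
\bottomrule
\end{tabular}
\caption{Variables and equations at a simple boundary point $\lambda$.\label{tab:ex}}
\end{table}

The hypothesis in Theorem~\ref{thm:main} cannot be weakened to the existence of
one regular point.

\begin{example}\label{ex:fail}
Let $\ff=(x_1^2-x_1,\,x_1x_2-x_2)$. The variety consists of the origin, which is
regular, and the line $x_1=1$. A feasible pair $(x,X)$ in \eqref{eq:shor} has
either $x=0$, or $0<x_1\leq1$ and $X_{22}\geq x_2^2/x_1$. In the first case its
cost is at least that of the origin. In the second case its cost is at least the
average of the costs of $(0,0)$ and $(1,x_2/x_1)$, with weights $1-x_1$ and $x_1$.
So (b) holds. But $\partial S$ is a parabola, along which $\dim K_\lambda=1$ and
$e(K_\lambda)=2$.
\end{example}

We next describe the kernels along a wall. We shall often use the identity
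\begin{equation}\label{eq:ray}
H((1+t)\lambda)\,=\,(1+t)H(\lambda)-tI .
\end{equation}

\begin{lemma}\label{lem:wall}
The set $Z$ is a smooth hypersurface, and it is dense in $\partial S$. For
$\lambda\in Z$, the tangent space $T_\lambda$ of $Z$ is the kernel of a linear form
$\ell$ with $\ell(\lambda)=1$. Moreover:
\begin{itemize}
\item[(i)] The dimension of $K_\lambda$ is the multiplicity of the wall through
$\lambda$. In particular, $K_\lambda$ varies smoothly along $Z$.
\item[(ii)] We have $y^TA_\eta y'=\ell(\eta)\,y^Ty'$ for all $\eta\in\RR^m$ and
$y,y'\in K_\lambda$.
\item[(iii)] Let $\mu\in T_\lambda$ and $0\neq y\in K_\lambda$. Then $A_\mu y=0$ if and
only if $\mu$ is in the kernel of the second fundamental form of $Z$. Hence
$A_\mu y=0$ implies $A_\mu K_\lambda=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The boundary of the open convex set $S$ has pure dimension $m-1$. The singular
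locus of $\{\Delta=0\}$ has smaller dimension, so $Z$ is dense in $\partial S$.
Near $\lambda\in Z$, the smooth hypersurface $\{\Delta=0\}$ has two sides, and
exactly one of them lies in $S$. So it agrees with $\partial S$ near $\lambda$.
Its tangent hyperplane supports $S$ and therefore misses $0\in S$. This gives $\ell$.

The ray through $\lambda$ is transversal to the wall. Hence $\det H((1+t)\lambda)$
vanishes at $t=0$ to the order given by the multiplicity. By \eqref{eq:ray}, that
order is $\dim K_\lambda$. This proves (i).

Let $\lambda(t)$ be a curve in $Z$ with $\lambda(0)=\lambda$ and $\dot\lambda(0)=\mu$.
Extend $y$ to a smooth family $y(t)\in K_{\lambda(t)}$. Differentiating
$H(\lambda(t))y(t)=0$ at $t=0$ gives
\begin{equation}\label{eq:ydot}
H(\lambda)\,\dot y\,=\,A_\mu y .
\end{equation}
Thus the form $A_\mu$ vanishes on $K_\lambda\times K_\lambda$. Since $A_\lambda$ is the
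identity on $K_\lambda$, we obtain (ii). We now differentiate
$y(t)^TA_{\dot\lambda(t)}y(t)=0$ and use \eqref{eq:ydot} and (ii). The result is
\[
2\,\dot y^TH(\lambda)\dot y\,=\,-\ell(\ddot\lambda)\,\|y\|^2 .
\]
Up to a fixed nonzero factor, $\ell(\ddot\lambda)$ is the value of the second
fundamental form at $\mu$. As $H(\lambda)\succeq0$, that form is semidefinite, and
it vanishes at $\mu$ if and only if $H(\lambda)\dot y=0$. By \eqref{eq:ydot}, this
is (iii).
\end{proof}

\section{From Exactness to Free Subspaces}\label{s:3}

The main implication in Theorem~\ref{thm:main} is from (b) to (c). Fix
$\lambda\in\partial S$. Two distinct points $x,x'\in V_\ff$ are
\emph{$\lambda$-partners} if $x'-x\in K_\lambda$. By \eqref{eq:taylor}, this says
that both are nearest points to $\psi(x,\lambda)$. We first show that exactness
produces partners.

\begin{lemma}\label{lem:partner}
Assume {\rm (b)}, and let $\lambda\in\partial S$. The regular points that have a
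$\lambda$-partner are dense in the set of all regular points of $V_\ff$.
\end{lemma}

\begin{proof}
The dimension of $K_\lambda\cap T_xV_\ff$ is locally constant on a dense open set of
regular points $x$. Fix such a point. If that dimension is positive, then the
projection $V_\ff\to\RR^n/K_\lambda$ has constant rank near $x$, and its fibers
have positive dimension. So $x$ has a partner.

Now suppose $K_\lambda\cap T_xV_\ff=0$. For $t>0$ put $\lambda_t=(1+t)\lambda$ and
$u_t=\psi(x,\lambda_t)$. We claim that $x$ is not a nearest point to $u_t$.
Otherwise, by (b) and \eqref{eq:dual}, the point $x$ minimizes the Lagrangian for
some multiplier $\lambda'$. Then $H(\lambda')\succeq0$ and $u_t=\psi(x,\lambda')$.
Since $x$ is regular, $\psi(x,\cdot)$ is injective, so $\lambda'=\lambda_t$. This
contradicts \eqref{eq:ray}.

Choose $z_t\in V_\ff$ strictly closer to $u_t$ than $x$. By \eqref{eq:taylor},
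\[
(z_t-x)^TH(\lambda_t)(z_t-x)\,<\,0 .
\]
The points $z_t$ are bounded as $t\to0$. Along a sequence, $z_t\to z\in V_\ff$ and
$(z_t-x)/\|z_t-x\|\to v$. Then $v^TH(\lambda)v\leq0$, so $v\in K_\lambda$. The unit
vector $v$ is not tangent to $V_\ff$ at $x$, and hence $z\neq x$. Since $z-x$ is a
multiple of $v$, the point $z$ is a partner of $x$.
\end{proof}

For $x\in\RR^n$ and $\lambda\in Z$ we consider the bilinear form
\begin{equation}\label{eq:beta}
\beta_{x,\lambda}:\ T_\lambda\times K_\lambda\to\RR,\qquad
(\mu,y)\,\mapsto\,(A_\mu x+a_\mu)^Ty .
\end{equation}
By Lemma~\ref{lem:wall} (ii), it depends only on $x$ modulo $K_\lambda$, and
\begin{equation}\label{eq:diff}
f_\mu(x+y)-f_\mu(x)\,=\,2\,\beta_{x,\lambda}(\mu,y).
\end{equation}
Two partners thus define the same form, and their difference lies in its right
kernel. The idea of the next proof is to move $\lambda$ along the wall and to
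compare how the two forms change.

\begin{proposition}\label{prop:key}
Let $M\subset V_\ff$ be nonempty, and let $Z'\subset Z$ be open. Suppose that, for
each $\lambda\in Z'$, the points of $M$ with a $\lambda$-partner in $M$ are Zariski
dense in $M$. Then $K_\lambda$ is free for all $\lambda\in Z'$.
\end{proposition}

\begin{proof}
Let $U\subset Z'$ be a nonempty open set on which $k=\dim K_\lambda$ is constant.
Since freeness passes to limits, it suffices to find one $\lambda\in U$ with free
kernel.

Let $\rho$ be the maximal rank of the forms \eqref{eq:beta} over $M\times U$. Fix
$\lambda\in U$ at which it is attained. The points $x\in M$ with
$\rank\beta_{x,\lambda}=\rho$ form a nonempty Zariski open subset of $M$. So one such
point $x$ has a partner $x'=x+y$ in $M$. Write
$\beta=\beta_{x,\lambda}=\beta_{x',\lambda}$. By \eqref{eq:diff}, the vector $y\ne0$
lies in the right kernel of $\beta$. Hence $\rho\leq k-1$, and the left kernel of
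$\beta$ has dimension $m-1-\rho\geq m-k$. We shall show that this left kernel is
contained in $\Inv(K_\lambda)$. This gives $e(K_\lambda)\leq k$.

Let $\mu$ be in the left kernel. Choose a curve $\lambda(t)$ in $U$ with
$\lambda(0)=\lambda$ whose velocity $\mu(t)$ satisfies $\mu(0)=\mu$. Choose a smooth
family $y(t)\in K_{\lambda(t)}$ with $y(0)=y$. We claim that
\begin{equation}\label{eq:second}
\beta_{z,\lambda(t)}\bigl(\mu(t),y(t)\bigr)\,=\,O(t^2)
\qquad\text{for } z=x \text{ and for } z=x' .
\end{equation}
Represent $\beta_{z,\lambda(t)}$ by a matrix in smooth frames, and pick a
$\rho\times\rho$ submatrix that is invertible at $t=0$. Border it by the row for
$\mu(t)$ and the column for $y(t)$. The bordered matrix is singular for all $t$,
because $\rho$ is maximal. Its new row and column vanish at $t=0$. By the Schur
complement formula, the corner entry is $O(t^2)$. This is \eqref{eq:second}.

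Subtracting the two instances of \eqref{eq:second} gives $y^TA_{\mu(t)}y(t)=O(t^2)$.
We also know that $y(t)^TA_{\mu(t)}y(t)=0$, by Lemma~\ref{lem:wall} (ii). Hence
$(y(t)-y)^TA_{\mu(t)}y(t)=O(t^2)$. The coefficient of $t$ must vanish, and
\eqref{eq:ydot} turns this into
\[
0\,=\,\dot y^TA_\mu y\,=\,\dot y^TH(\lambda)\dot y .
\]
Since $H(\lambda)$ is positive semidefinite, $A_\mu y=H(\lambda)\dot y=0$.
Lemma~\ref{lem:wall} (iii) now implies $A_\mu K_\lambda=0$. Finally,
$a_\mu^Ty'=\beta(\mu,y')=0$ for all $y'\in K_\lambda$. So $\mu\in\Inv(K_\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) $\Rightarrow$ (b). By \eqref{eq:dual} and \eqref{eq:taylor}, the identity in (b)
holds on $\Reg$. Both sides are continuous.

(b) $\Rightarrow$ (c). The regular points are Zariski dense in $V_\ff$. By
Lemma~\ref{lem:partner}, we may apply Proposition~\ref{prop:key} with $M=V_\ff$ and
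$Z'=Z$.

(c) $\Rightarrow$ (d). Approximate $\lambda$ by simple points. A subsequence of their
kernels converges to a free subspace of $K_\lambda$.

(d) $\Rightarrow$ (e). Let $x\in\RR^n$ and $\lambda\in Z$, and let $K\subset K_\lambda$ be
free. By Lemma~\ref{lem:wall} (ii), the space $\Inv(K)$ lies in $T_\lambda$. Its
codimension there is $e(K)-1<\dim K$. The form $\beta_{x,\lambda}$ vanishes on
$\Inv(K)\times K$. Hence some nonzero $y\in K$ lies in the right kernel of
$\beta_{x,\lambda}$. The differential of $\psi:\RR^n\times Z\to\RR^n$ at $(x,\lambda)$ is
\[
(v,\mu)\,\mapsto\,H(\lambda)v-(A_\mu x+a_\mu),
\]
and its image is orthogonal to $y$. By Sard's theorem, $\psi(\RR^n\times Z)$ has
measure zero. This set is semialgebraic, so it is nowhere dense. Its closure
contains $\psi(\RR^n\times\partial S)$.

(e) $\Rightarrow$ (a). Take $u\notin\psi(\RR^n\times\partial S)$, and let $\lambda$ attain
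the maximum in \eqref{eq:dual}. Since $h_u(\lambda)$ is finite, we have
$H(\lambda)\succeq0$ and $u=\psi(x,\lambda)$ for some $x\in\RR^n$. Hence
$\lambda\in S$. On $S$ the function $h_u$ is smooth, and its gradient at $\lambda$ is
$-\ff(x)$. This gradient vanishes, so $x\in V_\ff$ and $u\in\Reg$.
\end{proof}

The theorem transfers exactness from one fiber of the quadratic map
$\ff:\RR^n\to\RR^m$ to the others. It also forces the image of that map to be
convex, up to its boundary.

\begin{corollary}
Let $\ff$ be a real complete intersection with dense SDP-exact region. For every
$b$ in the interior of $\conv\ff(\RR^n)$, the system $\ff-b$ has real solutions, and
its SDP-exact region is dense.
\end{corollary}

\begin{proof}
Condition (e) does not involve the constant terms. The proof that (e) implies (a)
uses only \eqref{eq:dual}, and this holds for $\ff-b$.
\end{proof}

The identity matrix in the objective function can be replaced by other Hessians.

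\begin{corollary}\label{cor:hessian}
Let $\ff$ be a real complete intersection, and let $C$ be a symmetric matrix such
that $S_C=\{\lambda:C-A_\lambda\succ0\}$ is nonempty. The Shor relaxation of
$\min_{x\in V_\ff}\,(x^TCx-2u^Tx)$ has the correct value for all $u$ if and only if
$\ker(C-A_\lambda)$ contains a free subspace for all $\lambda\in\partial S_C$.
\end{corollary}

\begin{proof}
Subtract $f_{\lambda_0}$ from the objective, where $\lambda_0\in S_C$. This changes
neither the problem nor its relaxation. A linear change of coordinates turns
$C-A_{\lambda_0}$ into $I$, and it preserves freeness. Now apply
Theorem~\ref{thm:main}.
\end{proof}

The case $C=0$ applies when some $f_\lambda$ is strictly convex. It decides whether
the feasible set of \eqref{eq:shor} projects onto $\conv(V_\ff)$. This is the
exactness question for the first theta body \cite{GPT}, formed with the quadrics
in the span of $\ff$.

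\section{Dual Varieties and Mirrors}\label{s:4}

Let $p_1,p_2,\ldots$ be the irreducible polynomials of the walls, scaled so that
$p_j(0)=1$. We write $\delta_j$ for the degree of the $j$-th wall and $k_j$ for its
multiplicity. Let $\gamma_j$ be the dimension of its projectively dual variety.
Equivalently, $\gamma_j$ is the maximal rank of the second fundamental form at the
simple points of that wall. This rank is attained on a dense open set of them.
In two natural situations, these numbers alone decide density.

\begin{theorem}\label{thm:dual}
Let $\ff$ be a real complete intersection.
\begin{itemize}
\item[(i)] If $\Reg$ is dense then $k_j>\gamma_j$ for every wall. The converse holds
if $a_1=\cdots=a_m=0$.
\item[(ii)] If $k_j\geq m$ for every wall then $\Reg$ is dense. The converse holds if
$(a_1,\ldots,a_m)$ lies outside a proper algebraic set that depends only on
$A_1,\ldots,A_m$.
\end{itemize}
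\end{theorem}

\begin{proof}
For $\lambda\in Z$ let $N=\{\mu:A_\mu K_\lambda=0\}$. By Lemma~\ref{lem:wall}, this is a
subspace of $T_\lambda$, namely the kernel of the second fundamental form. On the
$j$-th wall, its codimension in $\RR^m$ is at most $\gamma_j+1$, with equality at
general points. We have $\Inv(K_\lambda)\subset N$, with equality if all $a_i$ are
zero. So (i) follows from Theorem~\ref{thm:main} (c).

The first claim in (ii) holds because $e(K_\lambda)\leq m$. For the converse, suppose
that $k_j<m$, and fix a simple point $\lambda$ on that wall. The space
$\Inv(K_\lambda)$ is the kernel of the map $N\to K_\lambda^*$ given by
$\mu\mapsto a_\mu$. For generic $a_i$ this map has maximal rank. Since
$\dim N\leq m-1$, we then have $e(K_\lambda)\geq\min(m,k_j+1)>k_j$.
\end{proof}

For instance, the wall for $XX^T=I_r$ is the symmetric $r\times r$ determinant. Its
dual is a Veronese variety of dimension $r-1$. This is why $r$ columns suffice in
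Example~\ref{ex:procrustes}, although there are $\binom{r+1}{2}$ equations.
Part (ii) shows that the multiplicity $m$ in results such as \cite{Beck,WK1} is
needed along every wall, once the linear terms are generic.

We now turn to walls of multiplicity one.

\begin{lemma}\label{lem:mirror}
Let $\ff$ be a real complete intersection with dense SDP-exact region, and suppose
that $s$ walls have multiplicity one. After a rigid motion of $\RR^n$,
\begin{equation}\label{eq:mirror}
f_i\,=\,\nu_{i1}x_1^2+\cdots+\nu_{is}x_s^2+g_i(x_{s+1},\ldots,x_n)
\qquad\text{for } i=1,\ldots,m,
\end{equation}
and these $s$ walls are the hyperplanes $\sum_i\lambda_i\nu_{ij}=1$.
\end{lemma}

\begin{proof}
Let $\lambda$ be a simple point on such a wall, and let $y$ be a unit vector in
$K_\lambda$. Freeness means $\Inv(K_\lambda)=T_\lambda$. Together with $A_\lambda y=y$,
this gives $A_\eta y=\ell(\eta)y$ and $a_\eta^Ty=\ell(\eta)\,a_\lambda^Ty$ for all
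$\eta$. Hence $f_\eta(x)-\ell(\eta)(y^Tx+a_\lambda^Ty)^2$ is invariant under
translation by $y$. Moreover, $1-\ell(\eta)$ divides $\det H(\eta)$ and vanishes at
$\lambda$, so it defines the wall. Distinct walls have distinct forms $\ell$. Their
vectors $y$ are therefore orthogonal, and we use them as coordinate directions.
\end{proof}

We say that $\ff$ is \emph{smooth at infinity} if $A_1y,\ldots,A_my$ are linearly
independent for every nonzero $y\in\CC^n$ with $y^TA_1y=\cdots=y^TA_my=0$. This holds
for generic quadratic parts. It places no condition on the metric or on the terms
of lower degree.

\begin{theorem}\label{thm:mirror}
Let $m\geq2$, and let $\ff$ be a real complete intersection that is smooth at
infinity. Then $\Reg$ is dense if and only if, after a rigid motion, $\ff$ has the
form \eqref{eq:mirror} and $S$ is the polyhedron
$\{\lambda:\sum_i\lambda_i\nu_{ij}<1\text{ for } j=1,\ldots,s\}$.
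\end{theorem}

\begin{proof}
If $\ff$ and $S$ have this form, then $K_\lambda$ contains one of the first $s$
coordinate axes for each $\lambda\in\partial S$. These axes are free, so $\Reg$ is dense.

For the converse, let $Y\subset\PP^{n-1}$ be the set of complex points $y$ with
$y^TA_iy=0$ for all $i$ and $y\in\operatorname{span}(A_1y,\ldots,A_my)$. By smoothness
at infinity, $Y$ is closed, and the equation $y=A_\lambda y$ defines a morphism
$Y\to\CC^m$, $y\mapsto\lambda$. Its image is finite because $Y$ is projective.
Suppose that $\lambda\in Z$ and that $K_\lambda$ contains orthonormal vectors $y_1,y_2$.
By Lemma~\ref{lem:wall} (ii), the point $y_1+\sqrt{-1}\,y_2$ lies in $Y$ and maps to
$\lambda$. Since $m\geq2$, each wall has infinitely many simple points. Hence all
walls have multiplicity one.

If $\Reg$ is dense then Lemma~\ref{lem:mirror} gives \eqref{eq:mirror}. The
polyhedron contains $S$, is connected, and does not meet $\partial S$. So it equals $S$.
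\end{proof}

The sign symmetry in \eqref{eq:mirror} is the one behind the substitution
$t_j=x_j^2$ of Ben-Tal and Teboulle \cite{BT}. Under the hypotheses of
Theorem~\ref{thm:mirror}, there is no other source of exactness for all $u$.

\section{Complete Intersections of Large Codimension}\label{s:5}

A curved wall needs high multiplicity, and this uses up variables. We now make this
precise. We assume that $A_1,\ldots,A_m$ are linearly independent, so that the span
of $\ff$ contains no linear equation. A \emph{product} of systems is their union in
mutually orthogonal sets of variables.

\begin{theorem}\label{thm:bound}
Let $\ff$ be a real complete intersection with $A_1,\ldots,A_m$ linearly independent
and with dense SDP-exact region. Let $\delta$ be the degree of
$\partial_{\rm alg}S$. Then
\[
2m\,\leq\,n+\delta .
\]
Moreover, $V_\ff$ is symmetric in at least $4m-3n$ pairwise orthogonal hyperplanes.
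If $m=n$ then $V_\ff$ is the vertex set of a rectangular box. The equality
$2m=n+\delta$ holds if and only if, after a rigid motion and an invertible linear
combination of the equations, $\ff$ is a product of systems of the following types:
\begin{itemize}
\item[(i)] $XX^T=B$, where $X$ is an $r\times r$ matrix, $r\geq1$, and $B\succ0$;
\item[(ii)] $|x|^2=b_1$, $|y|^2=b_2$, $\operatorname{Im}(y\bar x)=b$, where $x,y$ are
both quaternions or both octonions, $b_1,b_2>0$, and $b$ is imaginary with
$|b|^2<b_1b_2$.
\end{itemize}
\end{theorem}

The variety in (i) is a linear image of the orthogonal group, with
$(n,m,\delta)=(r^2,\binom{r+1}{2},r)$. The two systems in (ii) have
$(n,m,\delta)=(8,5,2)$ and $(16,9,2)$.

Let $L_j\subset\RR^m$ be the space of translations that leave $p_j$ invariant, and
set $m_j=m-\dim L_j$. We regard $p_j$ as a polynomial on $\RR^m/L_j$. The next lemma
is an affine form of a bound of Zak \cite{Zak}. It rests on an observation of Segre
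\cite{Seg} about Hessians.

\begin{lemma}\label{lem:hessian}
We have $2m_j\leq\delta_j(\gamma_j+2)$. If equality holds, then the Hessian
determinant of $-\log p_j$ on $\RR^m/L_j$ is a nonzero constant times
$p_j^{-\gamma_j-2}$.
\end{lemma}

\begin{proof}
Write $p=p_j$. Since $p$ divides $\det H$, we have $p(t\eta)=\prod_i(1-t\sigma_i)$ with
real $\sigma_i$, for each $\eta$. The second derivative of $-\log p(t\eta)$ at $t=0$ is
$\sum_i\sigma_i^2$. If it vanishes, then all $\sigma_i$ are zero. By G{\aa}rding
\cite{Gar}, a hyperbolic polynomial is invariant under translation by any vector
whose eigenvalues are all zero. Applied to the homogenization of $p$, this gives
$\eta\in L_j$. So the Hessian determinant $\Theta$ of $-\log p$ on $\RR^m/L_j$ is not
identically zero. It satisfies
\[
\Theta\,=\,\pm\,p^{-m_j-1}\det\begin{pmatrix}p&\nabla p^T\\ \nabla p&\nabla^2p\end{pmatrix}.
\]
This matrix has size $m_j+1$. It has rank at most $\gamma_j+2$ at the simple points
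of the wall, and these are Zariski dense in $\{p=0\}$. Hence its determinant is
divisible by $p^{m_j-\gamma_j-1}$. So $\Theta\,p^{\gamma_j+2}$ is a nonzero polynomial.
The rational function $\Theta$ has degree at most $-2m_j$. Therefore that polynomial
has degree at most $\delta_j(\gamma_j+2)-2m_j$.
\end{proof}

The equality case uses a Laplacian computation in the spirit of Calabi's work on
affine spheres \cite{Cal}. For the link between affine spheres and Jordan algebras
see \cite{Hil}.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
If $\eta\in\bigcap_jL_j$, then the line $\RR\eta$ meets no wall. It lies in $S$, so
$A_\eta=0$ and $\eta=0$. With Lemma~\ref{lem:hessian} and Theorem~\ref{thm:dual} (i),
this gives
\begin{equation}\label{eq:chain}
2m\,\leq\,\sum_j2m_j\,\leq\,\sum_j\delta_j(\gamma_j+2)\,\leq\,
\sum_j\delta_j(k_j+1)\,\leq\,n+\delta .
\end{equation}
The last step holds because $\prod_jp_j^{k_j}$ divides $\det H$. If $s$ walls have
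multiplicity one, then Lemma~\ref{lem:mirror} gives $s$ orthogonal mirrors and
$\delta\leq s+(n-s)/2$. Hence $s\geq4m-3n$. For $m=n$ we get $s=n$, and
\eqref{eq:mirror} describes the vertices of a box.

The systems (i) and (ii) have no linear terms and one wall. The pair $(k_j,\gamma_j)$
is $(r,r-1)$, $(4,3)$ or $(8,7)$. All their points are regular, as we shall see in
Step 4. By Theorem~\ref{thm:dual} (i), their products have dense SDP-exact regions,
and they satisfy $2m=n+\delta$. Conversely, assume from now on that equality holds
throughout \eqref{eq:chain}.

\smallskip\noindent\emph{Step 1: Splitting.}
We have $\det H=\prod_jp_j^{k_j}$ and $\RR^m=\bigoplus_j\Lambda_j$, where
$\Lambda_j=\bigcap_{i\neq j}L_i$. The polynomial $p_j$ depends only on the component
in $\Lambda_j$. The Craig--Sakamoto theorem \cite{Olk} states that real symmetric
matrices with $\det(I-sA-tB)=\det(I-sA)\det(I-tB)$ for all $s,t$ satisfy $AB=0$.
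Hence the spaces $E_j=\sum_{\eta\in\Lambda_j}\operatorname{im}A_\eta$ are pairwise
orthogonal. Since $\dim E_j\geq\delta_jk_j$ and $\sum_j\delta_jk_j=n$, we get
$\dim E_j=\delta_jk_j$ and $\RR^n=\bigoplus_jE_j$.

\smallskip\noindent\emph{Step 2: A Jordan algebra.}
Fix $j$, and write $k=k_j$ and $N=m_j$. Let $\mathcal J$ be the space of the
operators $A_\eta$ on $E_j$, for $\eta\in\Lambda_j$. Choose a basis $B_1,\ldots,B_N$ of
$\mathcal J$ that is orthonormal for the trace form, and put $Q=\sum_iB_i^2$. The
function $\Phi(A)=-\log\det(I-A)$ on $\mathcal J$ equals $-k\log p_j$. Since
$\gamma_j=k-1$, Lemma~\ref{lem:hessian} says that
\begin{equation}\label{eq:MA}
\log\det\nabla^2\Phi\,=\,(1+1/k)\,\Phi+\text{constant}.
\end{equation}
The entries of $\nabla^2\Phi$ at $tA$ are $\tr\bigl((I-tA)^{-1}B_i(I-tA)^{-1}B_l\bigr)$.
Write $A\circ B=\frac12(AB+BA)$, and let $\pi$ be the orthogonal projection onto
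$\mathcal J$. The coefficient of $t^2$ on the left of \eqref{eq:MA} is
\[
2\tr(A^2Q)+\sum_i\tr(AB_iAB_i)-2\sum_i\|\pi(A\circ B_i)\|^2
\,=\,\tr(A^2Q)+2\sum_i\dist(A\circ B_i,\mathcal J)^2 .
\]
On the right it is $\frac{k+1}{2k}\tr(A^2)$. Equality in \eqref{eq:chain} gives
$\frac{k+1}{2k}=N/\dim E_j$. We sum over $A=B_1,\ldots,B_N$ and obtain
\[
\tr(Q^2)+2\sum_{i,l}\dist(B_l\circ B_i,\mathcal J)^2\,=\,N^2/\dim E_j .
\]
But $\tr(Q)=N$, so $\tr(Q^2)\geq N^2/\dim E_j$ by Cauchy--Schwarz. All the distances
vanish. Thus $\mathcal J$ is a Euclidean Jordan algebra. It contains an invertible
operator on $E_j$, and hence the identity. It is simple because $p_j$ is irreducible.

\smallskip\noindent\emph{Step 3: The quadratic parts.}
We use the following facts from \cite[Chapters IV and V]{FK}. A simple Euclidean
Jordan algebra of rank $r$ has an irreducible determinant $\det_{\mathcal J}$ of
degree $r$. Its dimension is $r+d\binom r2$, where $d$ is the common dimension of the
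off-diagonal Peirce spaces. If $r\geq3$ then $d\in\{1,2,4,8\}$. A nonzero element of
the Peirce space of two orthogonal primitive idempotents squares to a positive
multiple of their sum. As an operator, it is thus a multiple of an isometry between
their images.

It follows that $r=\delta_j$ and that the primitive idempotents of $\mathcal J$ are
projections of rank $k$. The equation $2N=r(k+1)$ becomes $k=1+d(r-1)$. If $r=1$ or
$d=1$, then $k=r$. We identify the images of a full set of orthogonal primitive
idempotents by the isometries from the first one. Then $\mathcal J$ consists of the
symmetric matrices, acting by left multiplication on $r\times r$ matrices. These
are the quadratic forms in (i).

Suppose that $r\geq2$ and $d\geq2$. We identify the images of two idempotents by one
element of their Peirce space. Its orthogonal complement gives $d-1$ anticommuting
orthogonal complex structures on $\RR^k$. So $k$ is even, $d$ is odd, $r=2$, and
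$k=d+1$. By the Hurwitz--Radon theorem \cite{Sha}, $k-2$ such structures exist on
$\RR^k$, with $k\geq4$, only for $k=4$ and $k=8$. They make $\RR^k$ the unique
irreducible module over the Clifford algebra $\mathbb H$ or $\RR^{8\times8}$. Hence
$\mathcal J$ is unique up to isometry, and it is given by the quadratic forms in (ii).

\smallskip\noindent\emph{Step 4: The terms of lower degree.}
At a general simple point $\lambda$ of the $j$-th wall, the space
$\{\mu:A_\mu K_\lambda=0\}$ has codimension $\gamma_j+1=k$. By freeness it equals
$\Inv(K_\lambda)$. These $K_\lambda$ are the kernels in $E_j$ of the general singular
positive semidefinite elements of $\mathcal J$, and together they span $E_j$. Hence
$a_\mu\perp E_j$ for $\mu\in\Lambda_i$ with $i\neq j$. So $\ff$ is a product.

Now let $\mu\in\Lambda_j$ be such that $A_\mu$ is one of these general singular
elements. Then $a_\mu\perp\ker A_\mu$, so $a_\mu\in\operatorname{im}A_\mu$. The adjoint
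$A^\#=\det_{\mathcal J}(A)A^{-1}$ is a polynomial of degree $r-1$ in $A\in\mathcal J$.
The vector $A_\mu^\#a_\mu$ is homogeneous of degree $r$ in $\mu$, and it vanishes on a
Zariski dense subset of $\{\det_{\mathcal J}=0\}$. It therefore equals
$\det_{\mathcal J}(A_\mu)\,c$ for a constant vector $c$. This means $a_\mu=A_\mu c$,
and a translation removes the linear terms.

A point $x\in E_j$ is now regular if and only if $x^TA^2x>0$ for all nonzero
$A\in\mathcal J$. This says that the right-hand sides of the equations define a linear
form that is positive on the nonzero squares in $\mathcal J$. These are the
conditions on $B$ in (i) and on $b_1,b_2,b$ in (ii).
\end{proof}

\section{Inequality Constraints}\label{s:6}

Fix $E\subset\{1,\ldots,m\}$, and replace $V_\ff$ by the set
\[
F\,=\,\{x\in\RR^n: f_i(x)=0\text{ for }i\in E,\ \ f_i(x)\geq0\text{ for }i\notin E\}.
\]
We assume that $F\neq\emptyset$ and that the gradients of the active constraints are
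linearly independent at every point of $F$. The relaxation \eqref{eq:shor} now has
inequalities for $i\notin E$. Formula \eqref{eq:dual} holds for the same reason as
before, with $\lambda_i\geq0$ for $i\notin E$.

For $J\supset E$ let $\ff_J$ be the subsystem indexed by $J$. It has its own master
spectrahedron $S_J\subset\RR^J$ and its own count $e_J$. Let $Z_J^+$ be the set of
simple points of $\partial S_J$ with $\lambda_i>0$ for all $i\in J\setminus E$. Put
$M_J=F\cap V_{\ff_J}$.

\begin{theorem}\label{thm:ineq}
Under these assumptions, $\val(u)=\dist(u,F)^2$ for all $u$ if and only if one of the
following holds for each $J\supset E$ with $M_J\neq\emptyset$ and each $\lambda\in Z_J^+$:
\begin{itemize}
\item[(i)] $e_J(K_\lambda)<\dim K_\lambda$;
\item[(ii)] $e_J(K_\lambda)=\dim K_\lambda$, and the points with a $\lambda$-partner in
$M_J$ are dense in $M_J$.
\end{itemize}
\end{theorem}

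\begin{proof}
Let $M_J^\circ$ be the set of points of $F$ whose active set is exactly $J$. Since the
active gradients are independent, it is a manifold of dimension $n-|J|$, open in
$V_{\ff_J}$ and dense in $M_J$.

Suppose that the relaxation is exact, and let $\lambda\in Z_J^+$. We follow the proof of
Lemma~\ref{lem:partner} for $x\in M_J^\circ$. The case of a positive-dimensional fiber is
unchanged. In the other case, $x$ is again not a nearest point to $u_t$, because an
optimal multiplier would be supported on $J$. We obtain closer points $z_t\in F$. All
summands of $f_{\lambda_t}(z_t)$ are nonnegative, and \eqref{eq:taylor} and
\eqref{eq:ray} give
\[
(1+t)\,(z_t-x)^TH(\lambda)(z_t-x)+f_{\lambda_t}(z_t)\,<\,t\,\|z_t-x\|^2 .
\]
Hence $f_i(z_t)=o(\|z_t-x\|^2)$ for $i\in J$, the limit $z$ lies in $M_J$, and the limit
direction $v$ lies in $K_\lambda$. If $z=x$ then $v$ is tangent to $V_{\ff_J}$, which is
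excluded. So the points with a partner in $M_J$ are dense in $M_J$.
Proposition~\ref{prop:key}, applied to $\ff_J$, $M_J$ and $Z_J^+$, gives
$e_J(K_\lambda)\leq\dim K_\lambda$.

For the converse, note that partners are also dense in case (i). Indeed,
$K_\lambda$ then meets every tangent space of $M_J^\circ$ nontrivially, and the constant
rank argument applies. Choose a countable dense subset $D_J$ of $Z_J^+$. For
$\lambda\in D_J$, the points of $M_J^\circ$ without a $\lambda$-partner in $M_J$ form a
semialgebraic set $N_{J,\lambda}$ of dimension less than $n-|J|$. So
$\psi(N_{J,\lambda}\times\RR^J)$ has measure zero.

Take $u$ outside these countably many null sets. Let $x$ be a nearest point, with
active set $J$ and Karush--Kuhn--Tucker multiplier $\lambda^*\in\RR^J$. Suppose that
$H(\lambda^*)\not\succeq0$. Consider the set of $\eta\in\RR^J$ with the required signs
such that $x$ is a nearest point to $\psi(x,\eta)$. This set is convex. It contains
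$\lambda^*$ and all small $\eta$ with the required signs. So it has interior points
outside the closure of $S_J$, and it contains $(1+t)\lambda$ for some $\lambda\in D_J$
and $t>0$. By \eqref{eq:taylor} and \eqref{eq:ray}, a $\lambda$-partner of $x$ is
strictly closer to $\psi(x,(1+t)\lambda)$ than $x$. This contradiction shows
$H(\lambda^*)\succeq0$, and hence $\val(u)=\|x-u\|^2$. By continuity, the relaxation
is exact for all $u$.
\end{proof}

\section{Deciding Density}\label{s:7}

We return to equations. The definition of density quantifies over points in $\RR^n$,
whereas Theorem~\ref{thm:main} (c) involves only the $m$ multipliers. This leads to
Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{Deciding whether the SDP-exact region is dense}\label{alg}
\begin{algorithmic}[1]
\Require A real complete intersection $\ff$ with rational coefficients.
\Ensure Whether $\Reg$ is dense in $\RR^n$.
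\State Expand $\det(H(\lambda)+tI)=\sum_kc_k(\lambda)t^k$ and
$\operatorname{adj}(H(\lambda)+tI)=\sum_kP_k(\lambda)t^{k-1}$.
\State For $1\leq k<m$, form the $m\times m$ matrix $G_k$ with entries
$\tr\bigl(P_k(A_iA_j+a_ia_j^T)\bigr)$.
\State For $1\leq k<m$, compute the dimension of
\[
\mathcal B_k=\{\lambda\in\RR^m:\ c_0=\cdots=c_{k-1}=0,\ \ c_k,\ldots,c_n>0,\ \ \rank G_k>k\}.
\]
\State Answer yes if and only if all these dimensions are less than $m-1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Algorithm~\ref{alg} is correct. For fixed $m$, it runs in time polynomial in $n$ and
the bit size of $\ff$. If $m$ is part of the input, then deciding density for real
complete intersections is coNP-hard.
\end{theorem}

\begin{proof}
The conditions on the $c_i$ say that $H(\lambda)$ is positive semidefinite of corank
$k$. In that case $P_k=c_k\Pi$, where $\Pi$ is the orthogonal projection onto
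$K_\lambda$. Hence $\mu^TG_k\mu=c_k(\|A_\mu\Pi\|^2+\|\Pi a_\mu\|^2)$, and
$\rank G_k=e(K_\lambda)$. Kernels of dimension at least $m$ are always free. So the
union of the $\mathcal B_k$ is the set of $\lambda\in\partial S$ whose kernel is not
free. Its intersection with $Z$ is open in $Z$, and $\partial S\setminus Z$ has dimension
less than $m-1$. Correctness follows from Theorem~\ref{thm:main} (c). For fixed $m$,
all polynomials above can be computed in polynomial time. So can a cylindrical
decomposition of $\RR^m$ adapted to them \cite[Chapter 11]{BPR}, and it gives the
dimensions.

For hardness we adapt the reduction for the matrix cube problem \cite{BN}. Take a graph
on $m\geq2$ vertices with Laplacian $L$, and an integer $c\geq0$. Choose a rational
number $\tau$ of polynomial size with $4c+m\leq\tau^2<4c+m+1$. Stack the signed
edge-vertex incidence matrix on top of $I_m$ and divide by $\tau$. The resulting matrix
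$R$ satisfies $\tau^2R^TR=L+I_m$. Consider the quadrics
\[
f_i\,=\,y_i^2-z_i^2+2w_0(R^Tw)_i-1\qquad\text{for } i=1,\ldots,m
\]
in the unknowns $y,z,w_0,w$. A point of $V_\ff$ is regular if no pair $(y_i,z_i)$ is
zero. A zero pair can be moved to $(\epsilon,\epsilon)$ inside $V_\ff$. So $\ff$ is a
real complete intersection. We find
\[
\det H=(1-\|R\lambda\|^2)\prod_i(1-\lambda_i^2)\qquad\text{and}\qquad
S=(-1,1)^m\cap\{\|R\lambda\|<1\}.
\]
If every cut has at most $c$ edges, then $S$ is the cube. The kernel at each boundary
point contains the axis of some $y_i$ or $z_i$. These axes are free, so $\Reg$ is dense.
Otherwise the ellipsoid is a wall. It has multiplicity one and its dual has dimension
$m-1\geq1$. By Theorem~\ref{thm:dual} (i), the region $\Reg$ is not dense.
\end{proof}

\begin{remark}
Our criterion does not cover overdetermined systems, such as the $2\times2$ minors in
the Eckart--Young theorem. There the cells $\psi(x,S)$ are proper projections of $S$,
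and the multiplier in Lemma~\ref{lem:partner} is no longer unique. We do not know a
count that replaces Theorem~\ref{thm:main} (c) in that setting.
\end{remark}

\end{document}
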